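# Density-based clustering without sup-norm contraction: optimal posterior rates and calibrated credible sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior distribution on densities induces one on their level set clusters. The main theorem of Bariletto and Walker (2026) controls the induced posterior when the densities contract in sup-norm at a known rate. We show that weak consistency is enough to recover the number of clusters, by a rule with no tuning parameter. For a $\beta$-smooth density at a regular level, we then determine the best clustering rate that can be extracted from a contraction rate $\varepsilon_n$. It is $\varepsilon_n^{\beta/(\beta+\tau)}$, where $\tau=1/q$ for the $\mathcal L^q$ distance, $\tau=1/2$ for the Hellinger distance and $\tau=2$ for the Wasserstein distance. These exponents do not depend on the dimension and are attained without knowing $\beta$. Finally, we study the score-based martingale posterior of a square-root wavelet model. Its clusters contract at the minimax rate, without the logarithmic loss of sup-norm arguments. With learning rate $1/4$, enough smoothness and undersmoothing, its credible balls of clusterings have asymptotically exact frequentist coverage.

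## 1 Introduction

Density-based clustering identifies clusters with the connected pieces of the region where a density exceeds a given level. Any method that produces random draws of the density therefore produces random draws of the clustering. Buch, Dewaskar and Dunson (2024) developed this idea for ordinary Bayesian posteriors. Bariletto and Walker (2026), henceforth BW, made it scalable using martingale posterior distributions (MPDs; Fong, Holmes and Walker, 2023). This article asks how accurate the density draws must be for the clustering draws to be accurate, and whether their spread is calibrated.

The closest result is Theorem 5 of BW. It assumes sup-norm contraction at a rate $\varepsilon_n$ and four conditions on the true density. It shows that the clusters surviving a persistence filter of depth $4\varepsilon_n$ are correct in number and have error $O(\varepsilon_n)$. Sup-norm contraction also underlies the theory of Buch et al. (2024), the level set results of Li and Ghosal (2021), and the subsequent work of Li and Wade (2026). The hypothesis is restrictive, since general likelihood theory gives Hellinger rates. It also costs a logarithmic factor, and it says nothing about coverage, which BW leave open.

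We improve this theorem in three ways. First, we weaken its geometric conditions and, under a mild continuity condition, replace sup-norm contraction by weak consistency. Second, we find the optimal conversion of $\mathcal L^q$, Hellinger and Wasserstein rates into clustering rates. Third, we give a nonparametric model in which BW's own resampling scheme and clustering rule attain the minimax rate and, with undersmoothing, exact coverage.

Several ingredients come from earlier work. Comparing components at two levels is a standard pruning device (Chazal et al., 2013; Chaudhuri et al., 2014; Steinwart, 2015). Rolle and Scoccola (2020) proved stability of kernel-smoothed cluster hierarchies under weak perturbations. The elementary $\mathcal L^q$ bound in Theorem 2 is a comparison inequality of the kind used by Audibert and Tsybakov (2007). For kernel estimators of level sets, rates without logarithms, surface-integral expansions and limit laws appear in Cadre (2006), Rigollet and Vert (2009), Mason and Polonik (2009) and Qiao (2020).

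Confidence and credible regions for level sets have been built from sup-norm or Hausdorff distances (Chen et al., 2017; Qiao and Polonik, 2019; Li and Ghosal, 2021). MPDs have been calibrated in parametric models by Fisher preconditioning (Fong and Yiu, 2026) or a terminal correction (Xu et al., 2026), and conservatively by bagging (Wang et al., 2026). To our knowledge, the optimal conversion exponents and the calibration of a nonparametric MPD for clusters are new.

Section 2 defines the procedures and Section 3 gives the general guarantees. Section 4 treats specific posteriors, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methodology

The data $X_1,\dots,X_n$ are i.i.d. from a distribution $F_*$ with density $f_*$ relative to Lebesgue measure $\lambda$. Their empirical measure is $P_n$. Unless stated otherwise, the sample space $\mathcal X$ is $\mathbb R^p$ or $[0,1]^p$, and densities are extended by zero outside it. Like BW, we take for granted the measurability of clusters and of events concerning them.

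### 2.1 Density uncertainty

Let $\Pi_n$ be any data-dependent distribution on densities. The leading example is the score-based MPD used by BW. Given a model $\{f_\theta\}$ with score $s(y;\theta)=\nabla_\theta\log f_\theta(y)$, an estimate $\theta_{n,0}$ and a learning rate $\eta_0>0$, it iterates

$$Y_k\sim f_{\theta_{n,k-1}},\qquad \theta_{n,k}=\theta_{n,k-1}+\eta_{n,k}\,s(Y_k;\theta_{n,k-1}),\qquad \eta_{n,k}=\frac{\eta_0}{n+k-1}. \tag{1}$$

Then $\Pi_n$ is the law of $f_{\theta_{n,\infty}}$ given the data.

We consider the following metrics $d$, each with an index $\tau$.

| Metric $d(f,g)$ | $\tau$ |
|---|---|
| $\lVert f-g\rVert_q$, for $1\le q\le\infty$ | $1/q$ |
| Hellinger distance $H(f,g)=\lVert\sqrt f-\sqrt g\rVert_2$ | $1/2$ |
| Wasserstein distance $W_1(f,g)$ | $2$ |

Here $\|\cdot\|_\infty$ is the pointwise supremum. We also write $\Delta(F,G)=\sup_R|F(R)-G(R)|$, where $R$ ranges over axis-parallel boxes, and identify a density with its distribution.

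### 2.2 Clustering uncertainty

Fix $c>0$. Put $\mathcal L_t(f)=\{x\in\mathcal X:f(x)\ge t\}$ and $\mathcal L(f)=\mathcal L_c(f)$. The clusters $\mathcal C(f)$ are the path components of $\mathcal L(f)$. We use BW's discrepancy between two families of $k$ sets,

$$\mathcal D(\mathcal C,\mathcal C')=\min_{\pi}\sum_{j=1}^k\lambda(C_j\triangle C'_{\pi(j)}),$$

where $\pi$ ranges over permutations. For families of different sizes we set $\mathcal D=\infty$. Thus **a finite bound on $\mathcal D$ includes the assertion that the number of clusters is correct**.

BW call a cluster $\kappa$-persistent if no cluster with a higher peak lies in the same path component of $\mathcal L_{c-\kappa}(f)$. They retain only these clusters. That rule cannot work under integral metrics alone.

**Example 1.** Let $f_*$ be regular in the sense of Definition 3 below. Let $B$ be a small ball around an interior point where $f_*<c$, and put $f=(1-2c\lambda(B))f_*+2c\mathbf 1_B$. For all small $\kappa$, the ball is an extra $\kappa$-persistent cluster. Yet shrinking $B$ makes $f$ arbitrarily close to $f_*$ in $H$ and in every $\mathcal L^q$ with $q<\infty$.

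We therefore separate two tasks. A set $A$ determines which points are clustered, and a pilot function $u$ determines how they are grouped.

**Definition 1.** A *$\kappa$-territory* of $u$ is a path component of $\mathcal L_{c-\kappa}(u)$ on which $\sup u>c+\kappa$. The clustering $\mathcal G_\kappa(A;u)$ consists of the nonempty sets $A\cap B$, as $B$ ranges over the $\kappa$-territories.

For a tolerance $\rho\in(0,2]$, put $b=\rho^{1/(2p+2)}$ and $K^0(z)=\prod_i(1-|z_i|)_+$, and define

$$u_\rho f(x)=\frac{\int_{\mathcal X}K^0((x-y)/b)f(y)\,dy}{\int_{\mathcal X}K^0((x-y)/b)\,dy},\qquad \kappa(\rho)=\frac1{\log(3/\rho)}.$$

This pilot converges slowly, but its error will not enter the clustering rate. Our first rule has no tuning parameter:

$$\widehat{\mathcal C}_n(f)=\mathcal G_{\kappa(\rho)}(\mathcal L(f);u_\rho f),\qquad \rho=\Delta(f,P_n)+n^{-1/3}. \tag{2}$$

The second rule also smooths the cluster boundaries. Like BW's rule, it takes the contraction rate $\varepsilon$ as input. Fix an integer $\ell\ge2$ and a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\ell$. Write $K_h=h^{-p}K(\cdot/h)$. Put $\kappa=\kappa(\varepsilon)$, and let $\mathcal X_\kappa$ be the set of points whose closed $\kappa$-ball lies in $\mathcal X$.

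Call a dyadic bandwidth $h=2^{-j}\le\kappa$ *admissible* for $f$ if some density $g$ satisfies

$$d(g,f)\le\varepsilon,\qquad \sup_{\mathcal X_\kappa}|K_{h'}*g-g|\le\varepsilon\,(h')^{-\tau}\quad\text{for all dyadic }h'\le h. \tag{3}$$

Let $\hat h$ be the largest admissible bandwidth, or $\kappa$ if there is none. Define

$$\widetilde{\mathcal C}_\varepsilon(f)=\mathcal G_\kappa\big(\{x\in\mathcal X_\kappa:K_{\hat h}*f(x)\ge c\};\,u_\varepsilon f\big). \tag{4}$$

The choice of $\hat h$ is in the spirit of Lepski (1990) and of the neighborhood procedures of Donoho (1988).

## 3 Theoretical guarantees

**Definition 2.** The sequence $\Pi_n$ is *weakly consistent* if $\Pi_n(\mathcal V^c)\to0$ in probability for every weak neighborhood $\mathcal V$ of $F_*$. It *contracts in $d$ at rate* $\varepsilon_n\to0$ if $\Pi_n(d(f,f_*)>\varepsilon_n)\to0$ in probability.

**Assumption 1.** The density $f_*$ has finitely many clusters $C_1,\dots,C_{k_*}$. We consider three conditions.

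- **(A)** There is $C_0$ such that $\lambda\{|f_*-c|\le t\}\le C_0t$ for all small $t>0$.
- **(B)** There is $\delta_0\in(0,c)$ such that $\inf f_*\le c-\delta_0$ along every path joining different clusters, and $\sup_{C_j}f_*\ge c+\delta_0$ for every $j$.
- **(C)** The density $f_*$ has a modulus of continuity $\omega$ with $\omega(t)\log(1/t)\to0$ as $t\to0$.

Condition (A) is BW's condition (a). Condition (B) follows from their (b) and the nonemptiness part of their (c). We do not need the connected cores in their (c), or any part of their (d). Condition (C) holds for every Hölder continuous density. Some such condition is needed with integral metrics, because changing a density on a null set can change its clusters.

We begin in BW's setting.

**Theorem 1.** *Let $\mathcal X\subseteq\mathbb R^p$ be any sample space and assume (A) and (B). If $\Pi_n$ contracts in sup-norm at rate $\varepsilon_n$, then for any $\kappa_n\in[\varepsilon_n,\delta_0/2)$,*

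$$\Pi_n\big(\mathcal D(\mathcal G_{\kappa_n}(\mathcal L(f);f),\mathcal C(f_*))>C_0\varepsilon_n\big)\to0\quad\text{in probability.}$$

BW's bound is $k_*C_0\varepsilon_n$. The more useful gain is that the bound does not depend on $\kappa_n$, so the grouping can be much coarser than the boundaries. This allows us to remove the sup-norm hypothesis.

**Theorem 2.** *Assume (B) and (C), and let $\Pi_n$ be weakly consistent. Then*

$$\Pi_n\Big(|\widehat{\mathcal C}_n(f)|=k_*,\ \ \mathcal D(\widehat{\mathcal C}_n(f),\mathcal C(f_*))\le\lambda(\mathcal L(f)\triangle\mathcal L(f_*))\Big)\to1\quad\text{in probability.}$$

*Suppose also that (A) holds and that $\Pi_n$ contracts in $d$ at a possibly unknown rate $\varepsilon_n$. Then the bound on $\mathcal D$ may be replaced by*

- *$C_0\varepsilon_n$ for the sup-norm;*
- *$(C_0+1)\varepsilon_n^{q/(q+1)}$ for $\mathcal L^q$ with $q<\infty$;*
- *$(C_0+9c)\varepsilon_n^{2/3}$ for the Hellinger distance.*

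Smoothness of $f_*$ gives better exponents, even when the posterior draws are rough. Let $C^\beta$ be the space of functions with bounded continuous derivatives up to order $\lfloor\beta\rfloor$, those of top order being $(\beta-\lfloor\beta\rfloor)$-Hölder. We give it the usual norm.

**Definition 3.** For $\beta\ge1$, a density $f_0\in C^\beta(\mathcal X)$ is *$\beta$-regular* if $\mathcal L(f_0)$ is a nonempty compact subset of the interior of $\mathcal X$ and $\nabla f_0\ne0$ on $\{f_0=c\}$. We write $\mathcal U_r(f_0)$ for the set of densities within distance $r$ of $f_0$ in $C^\beta$.

For any map $\Psi$ from densities to finite families of sets, define its worst-case error by

$$\mathcal R_\varepsilon(\Psi)=\sup\big\{\mathcal D(\Psi(f),\mathcal C(f_*)):\ f_*\in\mathcal U_r(f_0),\ f\text{ a density},\ d(f,f_*)\le\varepsilon\big\}.$$

**Theorem 3.** *Let $f_0$ be $\beta$-regular with $1\le\beta\le\ell$, and let $d$ be a metric from Section 2.1. For every sufficiently small $r>0$ there are $c_1,c_2>0$ such that, for all small $\varepsilon$,*

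$$c_1\varepsilon^{\beta/(\beta+\tau)}\le\inf_\Psi\mathcal R_\varepsilon(\Psi)\le\mathcal R_\varepsilon(\widetilde{\mathcal C}_\varepsilon)\le c_2\varepsilon^{\beta/(\beta+\tau)}.$$

*In particular, if $f_*=f_0$ and $\Pi_n$ contracts in $d$ at rate $\varepsilon_n$, then*

$$\Pi_n\big(\mathcal D(\widetilde{\mathcal C}_{\varepsilon_n}(f),\mathcal C(f_*))>c_2\varepsilon_n^{\beta/(\beta+\tau)}\big)\to0\quad\text{in probability.}$$

This is our main result. BW's rate is the endpoint $\tau=0$. The lower bound holds around every regular density, and it applies to maps that know $f_0$, $\beta$ and $r$. Rule (4) uses none of these. For $\beta=1$, the $\mathcal L^q$ and Hellinger exponents are those of Theorem 2.

For $p\ge2$, the Hellinger exponent cannot be reached by first deriving a sup-norm rate. A bump of width $h$ and height $h^\beta$ has Hellinger size $h^{\beta+p/2}$, so that route gives at best $\varepsilon^{2\beta/(2\beta+p)}$. For $\beta=2$ and $p=24$, the dimension of BW's digit experiment, this is $\varepsilon^{1/7}$. Theorem 3 gives $\varepsilon^{4/5}$. The exponent is free of $p$ because $\mathcal D$ averages the error over a surface of codimension one. The constants do depend on $p$.

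## 4 Applications

### 4.1 Posteriors with Hellinger rates

Theorem 3 of BW passes a convergence rate from the trained estimator to the MPD, and it allows the Hellinger metric. Their clustering theorem cannot use that case, whereas Theorems 2 and 3 can. Under the hypotheses of their Theorem 3, a Hellinger rate for a trained normalizing flow now gives a rate for its clusters. Theorems 2 and 3 apply equally to ordinary posteriors with known Hellinger rates, such as Dirichlet mixtures of normals (Shen et al., 2013).

### 4.2 A square-root wavelet model

For a specific posterior we can go beyond the worst case and study coverage. Let $\mathcal X=[0,1]^p$ and let $h=h_n$ be dyadic. Let $\phi=(\phi_1,\dots,\phi_D)^\top$, with $D=h^{-p}$, be tensor products of the scaling functions of Cohen, Daubechies and Vial (1993), of sufficiently high order. We use only the following properties, in which $C$ does not depend on $h$.

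- The $\phi_j$ are orthonormal and $C^1$, with $|\phi_j|+h\|\nabla\phi_j\|\le Ch^{-p/2}$.
- Each support has diameter at most $Ch$, and each cube of side $h$ meets at most $C$ supports.
- Their span contains all polynomials of degree at most $\ell$.

Expanding the square root of a density goes back to Good and Gaskins (1971); see Pinheiro and Vidakovic (1997) for wavelets. Put $g_\theta=\theta^\top\phi$ and $f_\theta=g_\theta^2/\|\theta\|^2$. The score is $s(y;\theta)=2\phi(y)/g_\theta(y)-2\theta/\|\theta\|^2$. Direct calculation gives

$$\mathbb E_\theta s=0,\qquad \theta^\top s=0,\qquad \mathbb E_\theta ss^\top\preceq\frac4{\|\theta\|^2}\Big(I-\frac{\theta\theta^\top}{\|\theta\|^2}\Big), \tag{5}$$

with equality in the last relation when $g_\theta>0$.

Let $\hat\theta$ maximize the likelihood over unit vectors with $g_\theta(X_i)>0$ for all $i$. Put $\hat f=f_{\hat\theta}$, and run (1) from $\theta_{n,0}=\hat\theta$. By (5), $\|\theta_{n,k}\|\ge1$ and the iterates form an $L^2$-bounded martingale. Hence $\Pi_n$ is well defined.

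Assume that $f_*$ is $\beta$-regular with $1<\beta\le\ell$, that $\inf f_*>0$, and that

$$nh^{2\beta+p}=O(1),\qquad nh^{p+2}/\log n\to\infty. \tag{6}$$

Let $M=\{f_*=c\}$, and let $\nu$ be surface measure on $M$ divided by $\|\nabla f_*\|$. For $p=1$, surface measure is counting measure. Define

$$\sigma_n=(nh^p)^{-1/2},\qquad \mu_n=\sqrt{\frac{2c}{\pi n}}\int_M\|\phi\|\,d\nu .$$

We shall see that $\mu_n\asymp\sigma_n$.

**Theorem 4.** *Under these assumptions, the following hold for every $\eta_0>0$.*

*(i) For every $L_n\to\infty$, we have $\Pi_n(\mathcal D(\mathcal C(f),\mathcal C(f_*))>L_n\sigma_n)\to0$ in probability. The convergence is uniform over true densities in a small $C^\beta$ neighborhood. For $h\asymp n^{-1/(2\beta+p)}$, the rate is $n^{-\beta/(2\beta+p)}$.*

*(ii) If $p\ge2$, there is $C_*$, depending only on $f_*$, $c$ and the wavelet, such that for every $t>0$,*

$$\Pi_n\left(\Big|\frac{\mathcal D(\mathcal C(f),\mathcal C(f_*))}{\mu_n}-\sqrt{1+16\eta_0^2}\Big|>C_*\frac{h^\beta}{\sigma_n}+t\right)\to0\quad\text{in probability.}$$

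*(iii) The rate $n^{-\beta/(2\beta+p)}$ is minimax. For each $r>0$ there is $c_3>0$ such that, for large $n$, every estimator $\check{\mathcal C}$ satisfies*

$$\sup_{g\in\mathcal U_r(f_*)}\mathbb P_g\big(\mathcal D(\check{\mathcal C},\mathcal C(g))\ge c_3n^{-\beta/(2\beta+p)}\big)\ge\tfrac18 .$$

Over such a neighborhood, BW's theorem can give no more than the minimax sup-norm rate $(\log n/n)^{\beta/(2\beta+p)}$. Our proof also shows that, with probability tending to one, a persistence filter of vanishing depth removes nothing. Theorems 4 and 5 therefore hold for BW's filtered clusters too.

Fix $\alpha\in(0,1)$. Let $R_n$ be the $(1-\alpha)$-quantile of $\mathcal D(\mathcal C(f),\mathcal C(\hat f))$ under $\Pi_n$. The credible ball is $\mathcal B_n=\{\mathcal C:\mathcal D(\mathcal C,\mathcal C(\hat f))\le R_n\}$.

**Theorem 5.** *Make the assumptions of Theorem 4.*

*(i) Let $p\ge2$. Then $R_n/\mu_n\to4\eta_0$ in probability. If $C_*\limsup h^\beta/\sigma_n<|4\eta_0-1|$, then*

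$$F_*^n(\mathcal C(f_*)\in\mathcal B_n)\to\begin{cases}0,&\eta_0<1/4,\\1,&\eta_0>1/4.\end{cases}$$

*(ii) Let $p\ge1$ and $\eta_0=1/4$. If $nh^{2\beta+1}\to0$ and $nh^{2p+1}/\log n\to\infty$, then*

$$F_*^n(\mathcal C(f_*)\in\mathcal B_n)\to1-\alpha .$$

Part (i) allows $h\asymp n^{-1/(2\beta+p)}$ with a small enough constant. For $\eta_0>1/4$ it thus gives covering balls whose radius has minimax order. The conditions of part (ii) can be met whenever $\beta>p$.

The value $1/4$ depends on neither the density, the level nor the dimension. By (5), the Fisher information is four times the identity on the tangent space of the unit sphere, so no matrix has to be estimated or inverted.

## 5 Discussion

Grouping points into clusters requires only coarse information about the density. Locating the boundaries requires only average control along a surface. Neither task needs sup-norm contraction.

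Some limitations remain. Rules (2) and (4) differ from BW's rule, as Example 1 shows they must, and we do not study the cost of computing (4). The lower bound in Theorem 3 concerns maps that see only a density draw, so particular posteriors can do better. Exact coverage is proved only for $\beta>p$ and an undersmoothed, nonadaptive resolution. We do not obtain Hellinger rates or coverage for masked autoregressive flows themselves.

# Supplementary Material

## A Proofs

The symbol $\lesssim$ means inequality up to a constant independent of $n$, $h$ and $\varepsilon$. The constant $C$ may change from line to line.

### A.1 Proof of Theorem 1

**Lemma 1.** *Assume (B) and $\|u-f_*\|_\infty\le\kappa<\delta_0/2$. Then $u$ has exactly $k_*$ $\kappa$-territories, which can be labeled so that $B_j\cap\mathcal L(f_*)=C_j$. If $A$ meets each of them, then*

$$\mathcal D(\mathcal G_\kappa(A;u),\mathcal C(f_*))\le\lambda(A\triangle\mathcal L(f_*)).$$

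*Proof.* Each $C_j$ lies in a path component $B_j$ of $\mathcal L_{c-\kappa}(u)$. This component is a territory, since $\sup_{C_j}u\ge c+\delta_0-\kappa>c+\kappa$. On $B_j$ we have $f_*\ge c-2\kappa>c-\delta_0$, so $B_j$ meets no other true cluster. Conversely, every territory contains a point where $f_*>c$, and so is one of the $B_j$.

Finally, $(A\cap B_j)\triangle C_j=B_j\cap(A\triangle\mathcal L(f_*))$. Summing over the disjoint sets $B_j$ gives the bound. ∎

On the event $\|f-f_*\|_\infty\le\varepsilon_n$, apply the lemma with $u=f$ and $A=\mathcal L(f)$. This set meets every territory by definition. Moreover, $\mathcal L(f)\triangle\mathcal L(f_*)\subseteq\{|f_*-c|\le\varepsilon_n\}$, and (A) completes the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *Assume (C). There is $\rho_*>0$, depending only on $p$ and $\omega$, with the following property. If $\rho\le\rho_*$ and $f$ is within $\rho$ of $f_*$ in $\Delta$, $\mathcal L^q$, $H$ or $W_1$, then $\|u_\rho f-f_*\|_\infty\le\kappa(\rho)$.*

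*Proof.* Let $b\le1/2$. The function $y\mapsto K^0((x-y)/b)$ is an average of indicators of boxes. All its Lebesgue norms are at most one, and it is $(\sqrt p/b)$-Lipschitz. Also, $\|f-f_*\|_1\le2H(f,f_*)$. In every case, its integral against $f-f_*$ is therefore at most $C\rho/b$ in absolute value.

The denominator of $u_\rho f$ is at least $(b/2)^p$. Hence

$$\|u_\rho f-f_*\|_\infty\le C\rho b^{-p-1}+\omega(\sqrt p\,b)=C\sqrt\rho+\omega(\sqrt p\,\rho^{1/(2p+2)})=o(\kappa(\rho)).\qquad∎$$

Boxes form a Vapnik–Chervonenkis class, so $\Delta(P_n,f_*)\le n^{-1/3}$ with probability tending to one. On this event the tolerance in (2) satisfies

$$\Delta(f,f_*)\le\rho\le\Delta(f,f_*)+2n^{-1/3}.$$

Since $F_*$ has a continuous distribution function, Pólya's theorem shows that every $\Delta$-ball around $F_*$ is a weak neighborhood. Thus $\rho\to0$ in posterior probability, and Lemmas 1 and 2 apply.

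By continuity, each $C_j$ contains a fixed box $R_j$ with $F_*(R_j)>c\lambda(R_j)$. For small $\rho$ we also have $\int_{R_j}f>c\lambda(R_j)$, so $\mathcal L(f)$ meets $B_j$. This proves the first assertion.

On $\mathcal L(f)\triangle\mathcal L(f_*)$, the level $c$ lies between $f$ and $f_*$. If also $|f_*-c|>t$, where $t\le c$, then $|f-f_*|>t$ and $|\sqrt f-\sqrt{f_*}|\ge t/(3\sqrt c)$. For small $t$, condition (A) and Markov's inequality give

$$\lambda(\mathcal L(f)\triangle\mathcal L(f_*))\le C_0t+\min\big\{t^{-q}\|f-f_*\|_q^q,\ 9c\,t^{-2}H^2(f,f_*)\big\}.$$

Take $t=\varepsilon_n^{q/(q+1)}$ or $t=\varepsilon_n^{2/3}$. The sup-norm bound was shown in Section A.1. ∎

### A.3 Proof of Theorem 3

We first collect the geometry of a regular level. Part (iii) is used in Section A.4.

**Lemma 3.** *Let $f_0$ be $\beta$-regular. There are $t_0,r_0,h_0,C>0$ such that the following hold for all $f,f'$ within $2r_0$ of $f_0$ in $C^1$.*

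*(i) The function $f$ has the same finite number of clusters as $f_0$ and satisfies (B) with $\delta_0=t_0/2$. All its clusters are $\kappa$-persistent for $\kappa\le t_0/2$, and*

$$\mathcal D(\mathcal C(f),\mathcal C(f'))=\lambda(\mathcal L(f)\triangle\mathcal L(f')).$$

*(ii) For $t\le t_0/2$ and every axis-parallel cube $Q$ of side $h\le h_0$,*

$$\lambda\{|f-c|\le t\}\le Ct,\qquad \lambda(Q\cap\{|f-c|\le t\})\le Cth^{p-1}.$$

*(iii) Let $\beta>1$ and $f_*\in\mathcal U_{r_0}(f_0)$, and define $M$ and $\nu$ from $f_*$ as in Section 4.2. Suppose that $w=f-f_*$ and $w'=f'-f_*$ are bounded by $a\le r_0$, and their gradients by $b\le r_0$. With $\beta'=\min(1,\beta-1)$,*

$$\Big|\lambda(\mathcal L(f)\triangle\mathcal L(f'))-\int_M|w-w'|\,d\nu\Big|\le C(b+a^{\beta'})\int_M(|w|+|w'|)\,d\nu .$$

*Proof.* A uniformly continuous density vanishes at infinity. We can therefore choose $t_0\in(0,c)$ so that $\mathcal L_{c-t_0}(f_0)$ is a compact subset of the interior of $\mathcal X$, and $\nabla f_0\ne0$ on $U=\{|f_0-c|\le t_0\}$. Take $r_0\le t_0/4$, reducing it below as needed.

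(i) Choose a smooth compactly supported vector field $v$ with $v\cdot\nabla f_0\ge1$ on $U$. For small $r_0$, we also have $v\cdot\nabla f\ge1/2$ there. If $|t-c|\le t_0/2$, then

$$\mathcal L_{c+t_0}(f_0)\subseteq\mathcal L_t(f)\subseteq\mathcal L_{c-t_0}(f_0).$$

Follow the flow of $v$ until it reaches the smallest of these sets. The hitting time is bounded, and it is continuous by transversality. Both $f_0$ and $f$ increase along the way. The stopped flow is thus a deformation retraction of each larger set onto the smallest, so both inclusions induce bijections of path components.

The number of components is finite because $\mathcal L(f_0)$ is a compact $C^1$ manifold with boundary. Each component of $\mathcal L_{c-t_0}(f_0)$ contains exactly one cluster of $f$, and that cluster meets $\mathcal L_{c+t_0}(f_0)$. This gives (B) and persistence. Matching the clusters of $f$ and $f'$ within these components gives "$\le$" in the identity for $\mathcal D$. The reverse inequality holds because $\mathcal D$ always dominates the measure of the symmetric difference of the unions.

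(ii) On a small cube meeting $U$, some partial derivative of $f_0$ is bounded away from zero, uniformly over such cubes. The same then holds for $f$. Integrating first in that coordinate gives the local bound. Covering $U$ by finitely many cubes gives the global bound.

(iii) Cover $\{f_0=c\}$ by finitely many open boxes $V_i\subseteq U$, on each of which some partial derivative $\partial_ef_0$ is bounded away from zero. Take smooth functions $\chi_i\ge0$, compactly supported in $V_i$, that sum to one near $\{f_0=c\}$. For small $r_0$ they sum to one on $\{|f_*-c|\le a\}$. This set contains both $M$ and the symmetric difference.

Consider a segment of $V_i$ parallel to $e$ that meets $\operatorname{supp}\chi_i\cap\{|f_*-c|\le a\}$. Other segments contribute nothing. For small $r_0$, the functions $f_*,f,f'$ are strictly monotone in the same direction along this segment. They cross $c$ at points $y$, $y+te$ and $y+t'e$, with $|t|,|t'|\le Ca$. The mean value theorem gives

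$$t=-\frac{w(y)}{\partial_ef_*(y)}\big(1+O(b+a^{\beta'})\big),$$

and likewise for $t'$. The integral of $\chi_i$ between the last two crossings is $\chi_i(y)|t-t'|+O(a(|t|+|t'|))$.

Now integrate over the remaining coordinates. On $M$, their volume element divided by $|\partial_ef_*|$ is $d\nu$. Summing over $i$ proves the claim. ∎

**Upper bound.** Let $r\le r_0$, $f_*\in\mathcal U_r(f_0)$ and $d(f,f_*)\le\varepsilon$. All constants below are uniform in $f_*$ and $f$.

*Step 1: a trace inequality.* Let $Q$ range over a grid of cubes of side $h$, and put

$$\Lambda(w)=\lambda\{x\in\mathcal X:|f_*(x)-c|\le|w(x)|\},\qquad \|w\|_{h,q}=\Big(\sum_Qh^{p-1}\sup_Q|w|^q\Big)^{1/q},$$

with $\|w\|_{h,\infty}=\|w\|_\infty$. We claim that, for small $h$,

$$\|w\|_{h,q}\lesssim h\quad\Longrightarrow\quad\Lambda(w)\lesssim\|w\|_{h,q}. \tag{7}$$

For $q=\infty$ this is Lemma 3(ii). For $q<\infty$, first note that

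$$\lambda\{|w|>h\}\le h^{1-q}\|w\|_{h,q}^q\lesssim\|w\|_{h,q}.$$

Every other point counted by $\Lambda(w)$ lies in a cube meeting $\{|f_*-c|\le h\}$. These cubes are contained in $\{|f_*-c|\le Ch\}$, so there are $O(h^{1-p})$ of them. By Lemma 3(ii), each contributes at most $Ch^{p-1}\min(h,\sup_Q|w|)$. Hölder's inequality bounds the total by $C\|w\|_{h,q}$, proving (7).

*Step 2: convolution bounds.* We have

$$\|K_h*v\|_{h,q}\lesssim h^{-1/q}\|v\|_q,\qquad \|K_h*(g-f_*)\|_{h,1}\lesssim h^{-2}W_1(g,f_*). \tag{8}$$

The first bound is immediate for $q=\infty$. Otherwise use $\sup_Q|K_h*v|^q\lesssim h^{-p}\int_{3Q}|v|^q$ and the bounded overlap of the tripled cubes.

For the second, note that $\sum_Qh^{p-1}\sup_{x\in Q}\|\nabla K_h(x-y)\|\lesssim h^{-2}$ for every $y$. Integrating along a segment gives

$$\|K_h(\cdot-y)-K_h(\cdot-y')\|_{h,1}\lesssim h^{-2}\|y-y'\|.$$

Integrating against an optimal coupling proves (8).

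*Step 3: the selected bandwidth.* Taylor's theorem gives $|K_h*f_*-f_*|\le Lh^\beta$ on $\mathcal X_\kappa$ for $h\le\kappa$, with a constant $L>0$. Let $h_*$ be the largest dyadic bandwidth with $Lh_*^\beta\le\varepsilon h_*^{-\tau}$, and put

$$s_*=\varepsilon h_*^{-\tau}\asymp h_*^\beta\asymp\varepsilon^{\beta/(\beta+\tau)}.$$

Since $\beta\ge1$, we have $s_*\lesssim h_*$. For small $\varepsilon$ we also have $h_*\le\kappa$, and the choice $g=f_*$ shows that $h_*$ is admissible. Thus $\hat h\ge h_*$.

Let $g$ satisfy (3) at $\hat h$, so that $d(g,f_*)\le2\varepsilon$. Write

$$K_{\hat h}*f-f_*=K_{\hat h}*(f-f_*)-K_{\hat h}*(g-f_*)+K_{h_*}*(g-f_*)+z, \tag{9}$$

where

$$z=(K_{\hat h}*g-g)+(g-K_{h_*}*g)+(K_{h_*}*f_*-f_*).$$

By (3) and the definition of $h_*$, we have $|z|\le3s_*$ on $\mathcal X_\kappa$.

For $\mathcal L^q$ and $W_1$, (8) shows that each of the first three terms in (9) has $\|\cdot\|_{h,q}\lesssim\varepsilon h^{-\tau}\le s_*$. Here $h\in\{h_*,\hat h\}$ is the bandwidth of that term, and $q=1$ for $W_1$. For the Hellinger distance, split

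$$g-f_*=2\sqrt{f_*}(\sqrt g-\sqrt{f_*})+(\sqrt g-\sqrt{f_*})^2,$$

and split $f-f_*$ in the same way. After convolution, the first piece has $\|\cdot\|_{h,2}\lesssim\varepsilon h^{-1/2}\le s_*$. The second has $\|\cdot\|_{h,1}\lesssim\varepsilon^2/h\le s_*^2$.

*Step 4: conclusion.* Let $A$ be the thresholded set in (4). For small $\varepsilon$, we have $\mathcal L(f_*)\subseteq\mathcal X_\kappa$, and so $|f_*-c|\le|K_{\hat h}*f-f_*|$ on $A\triangle\mathcal L(f_*)$.

We have written $K_{\hat h}*f-f_*$ as a sum of at most seven terms $w_i$, each of norm $O(s_*)$, with $z$ restricted to $\mathcal X_\kappa$. Since $s_*\lesssim h_*\le\hat h\le\kappa\to0$, inequality (7) gives

$$\lambda(A\triangle\mathcal L(f_*))\le\sum_i\Lambda(7w_i)\lesssim s_* .$$

By Lemma 3(i) and the Lipschitz bound on $f_*$, every true cluster contains a ball of fixed radius. Hence $A$ meets them all for small $\varepsilon$. Lemmas 1 and 2 now give the upper bound.

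**Lower bound.** Choose a smooth $\psi$ supported in the unit ball, with $\int\psi=0$ and $\psi=1$ on the ball of radius $1/2$. For small $h$, choose $m\asymp h^{1-p}$ points $y_i$ on the hypersurface $\{f_0=c\}$, at mutual distance at least $3h$. For $\iota\in\{0,1\}^m$, put

$$f^\iota(x)=f_0(x)+ah^\beta\sum_i\iota_i\,\psi((x-y_i)/h). \tag{10}$$

For a small fixed $a>0$, all these functions are densities in $\mathcal U_r(f_0)$. Define

$$A_i=\{x:\|x-y_i\|\le h/2,\ \ c-ah^\beta\le f_0(x)<c\}.$$

This set is contained in $\mathcal L(f^\iota)$ if $\iota_i=1$, and is disjoint from it otherwise.

Near $y_i$, some $|\partial_ef_0|$ is bounded above and away from zero. Every line parallel to $e$ that passes within a small multiple of $h$ of $y_i$ therefore meets $A_i$ in length $\gtrsim h^\beta$. Thus $\lambda(A_i)\gtrsim h^{p-1+\beta}$, and

$$v_h:=\sum_i\lambda(A_i)\gtrsim h^\beta. \tag{11}$$

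Let $f^{\mathbf 1}$ be the density with all bumps present. The bumps occupy volume $O(h)$, so $\|f^{\mathbf 1}-f_0\|_q\lesssim h^{\beta+1/q}$. Both densities exceed $c/2$ on their supports, so $H(f^{\mathbf 1},f_0)\lesssim h^{\beta+1/2}$. Each bump has integral zero, so mass need only move a distance $2h$, and $W_1(f^{\mathbf 1},f_0)\lesssim h^{\beta+2}$. In every case $d(f^{\mathbf 1},f_0)\le Ch^{\beta+\tau}$.

Choose $h$ so that this last bound equals $\varepsilon$. The input $f=f_0$ is then allowed both for $f_*=f_0$ and for $f_*=f^{\mathbf 1}$. By (11), the union of the sets in $\Psi(f_0)$ differs from one of the two level sets by measure at least $v_h/2$. Hence $\mathcal R_\varepsilon(\Psi)\gtrsim\varepsilon^{\beta/(\beta+\tau)}$. ∎

### A.4 Proof of Theorem 4

We need a Gaussian approximation in growing dimension. The next lemma is a martingale analogue, in $W_1$, of the bound of Zhai (2018). It smooths by the remaining variance, as in Bolthausen (1982). See Fang, Koike and Su (2026) for related bounds. We include a proof of the form required here.

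**Lemma 4.** *Let $n\ge2$ and $m\le B^2\le n$. Let $w_k\in[0,1/n]$ be constants with $\sum_kw_k=1$. Let $(U_k)$ be martingale differences in $\mathbb R^m$ such that*

$$\|U_k\|^2\le B^2w_k,\qquad \mathbb E[U_kU_k^\top\mid\mathcal F_{k-1}]=w_k\Sigma_k,\qquad 0\preceq\Sigma_k\preceq I.$$

*If $Z$ is standard normal in $\mathbb R^m$, then for an absolute constant $C$,*

$$W_1\Big(\sum_kU_k,Z\Big)\le C\Big(\frac{\sqrt m\,B\log n}{\sqrt n}+\sup_k\mathbb E\|\Sigma_k-I\|_F\Big).$$

*Proof.* Let $F$ be 1-Lipschitz and put $F_v(x)=\mathbb EF(x+\sqrt vZ)$. Let $T_j$ be its $j$th derivative tensor at $x$. The Hermite expansion and the Gaussian Poincaré inequality give

$$F_v(x+u)=\sum_{j\ge0}\frac{\langle T_j,u^{\otimes j}\rangle}{j!},\qquad \sum_{j\ge1}\frac{v^j\|T_j\|_F^2}{j!}=\operatorname{Var}F(x+\sqrt vZ)\le v. \tag{12}$$

Put $S_k=\sum_{l\le k}U_l$ and $v_k=B^2/n+\sum_{l>k}w_l$. Then $B^2w_k\le v_k$ and $v_{k-1}\le2v_k$.

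Condition on $\mathcal F_{k-1}$, and take $x=S_{k-1}$ and $v=v_k$. If $U_k'$ is a conditionally independent copy of $U_k$, then for $j\ge3$,

$$\|\mathbb EU_k^{\otimes j}\|_F^2=\mathbb E\langle U_k,U_k'\rangle^j\le(B^2w_k)^{j-2}\,mw_k^2 .$$

By (12) and Cauchy–Schwarz,

$$\Big|\mathbb EF_v(x+U_k)-F_v(x)-\frac{w_k}2\langle T_2,\Sigma_k\rangle\Big|\le\frac{\sqrt m\,Bw_k^{3/2}}v .$$

By (12) again, the iterated Laplacian of $F_{v'}$ is bounded by $\sqrt{24}\,mv^{-3/2}$ for $v'\ge v$. The heat equation therefore gives

$$\Big|F_{v+w_k}(x)-F_v(x)-\frac{w_k}2\operatorname{tr}T_2\Big|\le\frac{mw_k^2}{v^{3/2}}\le\frac{\sqrt m\,Bw_k^{3/2}}v .$$

Subtract these bounds, use $\|T_2\|_F\le\sqrt{2/v}$, and remove the conditioning. This yields

$$|\mathbb EF_{v_k}(S_k)-\mathbb EF_{v_{k-1}}(S_{k-1})|\le\frac{w_k}{\sqrt{v_k}}\,\mathbb E\|\Sigma_k-I\|_F+\frac{2\sqrt m\,B}{\sqrt n}\,\frac{w_k}{v_k}.$$

Comparison with integrals gives $\sum w_k/\sqrt{v_k}\le4$ and $\sum w_k/v_k\le2\log(1+n)$. Sum over $k$, using the $L^2$ convergence of $S_k$. Replacing $F_{v_\infty}$ by $F$ and $F_{v_0}(0)$ by $\mathbb EF(Z)$ costs at most $2B\sqrt{m/n}$. ∎

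Write $\sigma=\sigma_n$, and put

$$\bar\sigma=\sigma\sqrt{\log n},\qquad b_n=\bar\sigma/h,\qquad m=h^{1-p}.$$

Condition (6) implies that $h^\beta\lesssim\sigma$, $b_n\to0$, $\sigma\log n=o(b_n)$ and $\bar\sigma^2=o(\sigma b_n)$. It also implies $\bar\sigma^{\beta'}\lesssim b_n$, because $\bar\sigma^{\beta-1}\lesssim h^{\beta-1}\lesssim\sigma/h$.

Let $g_*=\sqrt{f_*}\in C^\beta$ and $\theta_*=\int\phi g_*$. Locality of the basis gives

$$\|g_z\|_\infty+h\|\nabla g_z\|_\infty\lesssim h^{-p/2}\|z\|_\infty,\qquad \|g_{\theta_*}-g_*\|_\infty+h\|\nabla(g_{\theta_*}-g_*)\|_\infty\lesssim h^\beta. \tag{13}$$

For the second bound, subtract the Taylor polynomial of $g_*$ at the point in question and use polynomial reproduction.

*Step 1: the maximum likelihood estimator.* Consider $P_n\log g_\theta-\|\theta\|^2/2$ on the convex cone where all $g_\theta(X_i)>0$. It is strictly concave, and it tends to $-\infty$ at the boundary and at infinity. Along each ray it is maximized at $\|\theta\|=1$. Its unique stationary point is therefore $\hat\theta$. Equivalently, $\hat\theta$ is the only fixed point in the cone of

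$$\Phi(\theta)=\tfrac12\big(\theta+P_n[\phi/g_\theta]\big).$$

Put $\xi=\sqrt n\,(P_n[\phi/g_*]-\theta_*)$. It has mean zero and covariance $I-\theta_*\theta_*^\top$. Bernstein's inequality and a union bound give an event $E_n$, of probability tending to one, on which

$$\|\xi\|_\infty\lesssim\sqrt{\log n},\qquad \max_jP_n|\phi_j|\lesssim h^{p/2},\qquad \max_{j,l}\big|P_n[\phi_j\phi_l/g_*^2]-\delta_{jl}\big|\lesssim\bar\sigma .$$

The summands in the first two bounds have size $O(h^{-p/2})$ and variance $O(1)$. Those in the third have size and variance $O(h^{-p})$.

On $E_n$, (13) gives, coordinatewise,

$$\Phi(\theta_*)-\theta_*=\frac{\xi}{2\sqrt n}+O(h^{p/2+\beta})=O\big(\sqrt{\log n/n}\big).$$

On the ball $\|\theta-\theta_*\|_\infty\le A\sqrt{\log n/n}$, with $A$ fixed, we have $\|g_\theta-g_*\|_\infty\lesssim\bar\sigma$. This ball therefore lies in the cone for large $n$. The derivative of $\Phi$ is $\frac12(I-P_n[\phi\phi^\top/g_\theta^2])$. Each row has $O(1)$ nonzero entries, each of size $O(\bar\sigma)$.

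Hence, for large $A$ and then large $n$, the map $\Phi$ sends the ball into itself and has Lipschitz constant $O(\bar\sigma)$. Its fixed point $\hat\theta$ lies in the ball, and $\|\hat\theta-\Phi(\theta_*)\|_\infty\lesssim\bar\sigma\sqrt{\log n/n}$. By (13), uniformly on $\mathcal X$,

$$g_{\hat\theta}-g_*=\frac{\xi^\top\phi}{2\sqrt n}+O(h^\beta)+O(\bar\sigma^2). \tag{14}$$

The constant multiplying $h^\beta$ depends only on $f_*$ and the wavelet.

*Step 2: the resampling path.* Condition on data in $E_n$, and write $\theta_k=\theta_{n,k}$. Put $S=\sum_k\eta_{n,k}^2$, which lies in $[\eta_0^2/n,\ \eta_0^2/(n-1)]$. Let $T$ be the first $k$ such that $\|\theta_k-\hat\theta\|_\infty>A'\sqrt{\log n/n}$.

For $k\le T$ and large $n$, we have $g_{\theta_{k-1}}\ge\frac12\inf g_*$, so $\|s(\cdot;\theta_{k-1})\|\lesssim h^{-p/2}$. Each coordinate of the stopped martingale thus has increments $O(h^{-p/2}/n)$. By (5), its predictable variation is at most $4S$.

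Freedman's (1975) inequality states that a martingale started at zero, with increments bounded by $b$ and predictable variation at most $v$, leaves $[-t,t]$ with probability at most $2\exp\{-t^2/(2v+2bt/3)\}$. For $A'$ large, a union bound over the $D\le n$ coordinates gives $\mathbb P(T<\infty)\le1/n$.

Since $\theta^\top s=0$, up to time $T$ we also have

$$0\le\|\theta_k\|^2-1\lesssim Sh^{-p}\lesssim\sigma^2. \tag{15}$$

Define $\zeta=(\theta_T-\hat\theta)/(2\sqrt S)$, and set $\zeta=0$ off $E_n$. Its conditional mean is zero and its conditional covariance is at most $I$. On $\{T=\infty\}$, the posterior draw $f=f_{\theta_\infty}$ satisfies

$$\sqrt f-g_{\hat\theta}=\frac{2\eta_0}{\sqrt n}\,\zeta^\top\phi+O(\sigma^2). \tag{16}$$

On the same event, (13) and (15) show that $f-f_*$ and $\hat f-f_*$ are $O(\bar\sigma)$, with gradients $O(b_n)$.

*Step 3: reduction to a seminorm.* Define

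$$N(z)=\sqrt{c/n}\int_M|z^\top\phi|\,d\nu,$$

so that $\mathbb EN(Z)=\mu_n$ for a standard normal vector $Z$. We have $\|\phi(y)\|\asymp h^{-p/2}$. The lower bound follows from $1=\sum_j\phi_j(y)\int\phi_j$, a sum with $O(1)$ nonzero terms. Hence $\mu_n\asymp\sigma$. The covariance bounds give $\mathbb EN(\xi)+\mathbb EN(\zeta)\lesssim\sigma$.

On $M$, where $g_*=\sqrt c$, equations (14) and (16) become

$$\hat f-f_*=\sqrt{c/n}\,\xi^\top\phi+O(h^\beta)+O(\bar\sigma^2),\qquad f-\hat f=4\eta_0\sqrt{c/n}\,\zeta^\top\phi+O(\bar\sigma^2).$$

Parts (i) and (iii) of Lemma 3 now show that, on $E_n\cap\{T=\infty\}$,

$$\begin{aligned}
|\mathcal D(\mathcal C(\hat f),\mathcal C(f_*))-N(\xi)|&\le C_1h^\beta+\mathcal E,\\
|\mathcal D(\mathcal C(f),\mathcal C(\hat f))-4\eta_0N(\zeta)|&\le\mathcal E,\\
|\mathcal D(\mathcal C(f),\mathcal C(f_*))-N(\xi+4\eta_0\zeta)|&\le C_1h^\beta+\mathcal E.
\end{aligned} \tag{17}$$

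Here $C_1$ depends only on $f_*$, $c$ and the wavelet. The remainder is

$$\mathcal E=Cb_n\big(\sigma+N(\xi)+N(\zeta)\big)=O_P(b_n\sigma),$$

under the joint law of the data and the resampling.

The last line of (17) and Markov's inequality prove part (i). The constants used depend on $f_*$ only through its $C^\beta$ norm, its positive lower bound and the finite cover in Lemma 3. They are therefore uniform on a small $C^\beta$ neighborhood.

*Step 4: Gaussian approximation.* The seminorm $N$ depends only on the set $J$ of coordinates whose supports meet $M$. By Lemma 3(ii), $|J|\lesssim m$. Since $\int_M|\phi_j|\,d\nu\lesssim h^{-p/2}h^{p-1}$, Cauchy–Schwarz gives

$$N(z)/\mu_n\lesssim m^{-1/2}\|z_J\|. \tag{18}$$

We apply Lemma 4 twice in dimension $|J|$, with $B=Ch^{-p/2}$.

For $\xi_J$, there are $n$ summands, with $w_k=1/n$ and $\Sigma_k=I-\theta_{*,J}\theta_{*,J}^\top$. Here $\|\theta_{*,J}\|^2\lesssim mh^p=h$.

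For $\zeta_J$, given data in $E_n$, take $w_k=\eta_{n,k}^2/S\le1/n$. By (5), with $\theta=\theta_{k-1}$,

$$\Sigma_k=\mathbf 1\{k\le T\}\big(\|\theta\|^{-2}I-\|\theta\|^{-4}\theta_J\theta_J^\top\big).$$

Again $\|\theta_J\|^2\lesssim h$ on $\{k\le T\}$. Thus (15) gives $\mathbb E\|\Sigma_k-I\|_F\lesssim\sqrt m(\sigma^2+1/n)+h$.

Consequently, uniformly over data in $E_n$,

$$W_1(\xi_J,Z_J)+W_1\big(\operatorname{Law}(\zeta_J\mid X_{1:n}),Z_J\big)\lesssim\sqrt m\,e_n,\qquad e_n=\sigma\log n+\frac h{\sqrt m}\to0. \tag{19}$$

Put $V=N(Z)/\mu_n$. By (18) and the Poincaré inequality, $\mathbb EV=1$ and $\operatorname{Var}V\lesssim1/m$. For $p\ge2$, it follows that $V\to1$ in probability.

The function $z\mapsto\min\{1,|N(z)/\mu_n-\sqrt{1+16\eta_0^2}|\}$ is $O(m^{-1/2})$-Lipschitz in $z_J$. In its expectation at $\xi+4\eta_0\zeta$, replace first $\zeta$ and then $\xi$ by independent standard normal vectors. By (19), the error is $O(e_n)+\mathbb P(E_n^c)$. Therefore

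$$N(\xi+4\eta_0\zeta)/\mu_n\to\sqrt{1+16\eta_0^2}\quad\text{in probability.}$$

Choose $C_*$ so that $C_1\sigma/\mu_n\le C_*$ at every resolution. Then (17) proves part (ii).

*Step 5: the minimax bound.* We use Assouad's argument. Take the densities (10) around $f_0=f_*$, with bump width $h=n^{-1/(2\beta+p)}$. Changing one coordinate of $\iota$ gives $nH^2\lesssim a^2$. For small $a$, the corresponding product measures are thus within $1/2$ in total variation.

Let $\check A$ be the union of the estimated clusters, and let $\iota$ be uniform on $\{0,1\}^m$. For $x\in A_i$, the indicator of $\{x\in\check A\}$ is a test of $\iota_i$, so it errs with probability at least $1/4$. The loss

$$\sum_i\lambda\big(A_i\cap(\check A\triangle\mathcal L(f^\iota))\big)$$

is therefore at most $v_h$ and has mean at least $v_h/4$. It is at least $v_h/8$ with probability at least $1/8$. Since $\mathcal D$ dominates this loss, (11) proves part (iii). ∎

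### A.5 Proof of Theorem 5

Coverage is the event $\mathcal D(\mathcal C(\hat f),\mathcal C(f_*))\le R_n$.

(i) For $p\ge2$, (18) and (19) show that $N(\xi)/\mu_n$ and $N(\zeta)/\mu_n$ tend to one in probability. By (17), $R_n/\mu_n\to4\eta_0$ in probability, and

$$\big|\mathcal D(\mathcal C(\hat f),\mathcal C(f_*))/\mu_n-1\big|\le C_*h^\beta/\sigma+o_P(1).$$

Both coverage limits follow.

(ii) Since $V$ concentrates, the approximation errors must be compared with its spread. We first prove that

$$\sup_t\mathbb P(|V-t|\le\delta)\lesssim(\delta\sqrt m)^{1/4}. \tag{20}$$

The variable $V$ is $\sqrt{\pi/2}$ times a weighted average, over $y\in M$, of $|Z^\top\phi(y)|/\|\phi(y)\|$. Each of these is the absolute value of a standard normal variable. Jensen's inequality therefore gives $\mathbb EV^{-1/2}\le C$.

By homogeneity, $Y=V/\|Z_J\|$ is independent of $\|Z_J\|$. The chi density is bounded uniformly in the number of degrees of freedom. Hence

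$$\mathbb P(|V-t|\le\delta)\le\mathbb E\min(1,C\delta/Y)\lesssim\delta^{1/4}\,\mathbb E\big[\|Z_J\|^{1/4}V^{-1/4}\big].$$

Cauchy–Schwarz gives (20). In particular, the distribution function $G_n$ of $V$ is continuous.

The two conditions on $h$ say that

$$m\,(h^\beta/\sigma)^2=nh^{2\beta+1}\to0,\qquad m\,b_n^2=\frac{\log n}{nh^{2p+1}}\to0 .$$

They also imply $\sqrt m\,e_n\to0$. We can thus choose $\delta_n=o(m^{-1/2})$ such that $h^\beta/\sigma+b_n+e_n=o(\delta_n)$.

Let $H_n$ be the sampling distribution function of $\mathcal D(\mathcal C(\hat f),\mathcal C(f_*))/\mu_n$. Let $H_n^*$ be the posterior distribution function of $\mathcal D(\mathcal C(f),\mathcal C(\hat f))/\mu_n$. Since $4\eta_0=1$, (17) shows that these two variables differ from $N(\xi)/\mu_n$ and $N(\zeta)/\mu_n$ by $o_P(\delta_n)$. By (18) and (19), the law of the former, and on $E_n$ the conditional law of the latter, are within $o(\delta_n)$ of the law of $V$ in $W_1$.

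Uniformly in $t$, we obtain

$$G_n(t-2\delta_n)-o_P(1)\le H_n^*(t)\le G_n(t+2\delta_n)+o_P(1),$$

and the same holds for $H_n$ with $o(1)$ errors. By (20), $\|H_n-G_n\|_\infty\to0$, and $\|H_n^*-G_n\|_\infty\to0$ in probability.

Fix a small $\gamma>0$. With probability tending to one, $R_n/\mu_n$ lies between the deterministic quantiles $G_n^{-1}(1-\alpha-\gamma)$ and $G_n^{-1}(1-\alpha+\gamma)$. The coverage probability is therefore within $\gamma+o(1)$ of $1-\alpha$. Letting $\gamma\to0$ completes the proof. ∎
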